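# Consistency of Reversed Submartingale Models Without Semicontinuity

Claude

*Autonomous unpublished manuscript*

Peskir's consistency theorem for families of reversed submartingales requires upper semicontinuous trajectories. We replace this hypothesis by two indices of a class of trajectories, both defined without reference to a measure. One detects shattering in finitely many colours, and the other is a minimax gap. For a degenerate, locally dominated family with a countable skeleton (separability suffices), their sum bounds the excess of the upper information function over a function $J$ computed from truncated means. Where $J$ is finite, a limiting form of this sum is in turn at most twice the excess, in every individual model. The resulting consistency theorem contains Peskir's. On countable index sets, the two indices vanish exactly for those classes on which no dominated degenerate model has an excess. Quasi-concave functions on a midpoint-closed subset of $\mathbf R^d$ form such a class. For separable dominated families we also prove the upper bound without degeneracy.

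*AMS subject classifications.* Primary 60G42, 62F12. Secondary 60F15, 28A20.
*Key words and phrases:* Reversed submartingale, S-consistent, upper information function, shattering, minimax gap, tame class, quasi-concave.

## 1. Introduction

**1.** Let $\mathcal H=(\{h_n(\omega,\theta),\mathcal S_n\mid n\ge1\}\mid\theta\in\Theta_0)$ be a family of real-valued reversed submartingales with integrable positive parts. Here $\Theta_0$ is an analytic subset of a compact metric space $\Theta$, and $h_n=-\infty$ outside $\Theta_0$. We follow the terminology of Peskir [11]. All families are assumed *measurable*, meaning that $h_n$ is $\mathcal S_n\times\mathcal B(\Theta_0)$-measurable. The family is *degenerate* if $\mathcal S_\infty=\bigcap\mathcal S_n$ is trivial. In that case $h_n(\theta)$ converges a.s. to $I(\theta)=\lim Eh_n(\theta)$. Put $\beta=\sup I$ and $M=\{\theta\in\Theta_0\mid I(\theta)=\beta\}$.

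A sequence of *approximating maximums* is a sequence $\hat\theta_n$, a.s. eventually in $\Theta_0$, with $\liminf h_n(\hat\theta_n)\ge\beta$ a.s. The family is *S-consistent on* $\Gamma\subset\Theta$ if, for every such sequence, almost surely all accumulation points in $\Gamma$ belong to $M$.

Write $h_n^*(B)=\sup_Bh_n$, and let $G_r$ be the open ball of radius $1/r$ around $\theta$. The *upper information function* is
$$\bar H(\theta)=\lim_{r\to\infty}\limsup_{n\to\infty}h_n^*(G_r).$$
For a degenerate family it is a.s. constant, and by (3.1)–(3.4) in [11]:

(1.1) $\mathcal H$ is S-consistent on $\Gamma$ if and only if $\bar H(\theta)<\beta$ for all $\theta\in\Gamma\setminus M$.

Theorem 3.3 in [11] obtains consistency from the identity $\bar H(\theta)=I(\theta)$. It makes three assumptions: $\theta$ is *dominated* (some $h_n^*(G_r)^+$ is integrable), the family is conditionally S-regular relative to small balls around $\theta$, and the trajectories are a.s. upper semicontinuous at $\theta$. This paper concerns the third assumption.

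**2.** Semicontinuity has been part of the method since Wald [17]. It appears in the i.i.d. theory of Hoffmann-Jørgensen [7], in the epigraphical approach of Hess [6], and in the recent block version of Wald's theorem by Reverbel and Segers [12].

Most known substitutes depend on the law of the model. This is true of Perlman's conditions on expected suprema [10], Dudley's one-sided brackets [3], the criteria of Talagrand [14] and of Vapnik and Chervonenkis (see Chapter 3 in [16]), and Theorems 3.4–3.8 in [11].

The closest earlier condition on the trajectories alone is due to van Handel [5], who extended work of Adams and Nobel [1]. He proved that a separable, uniformly bounded class on a standard space is universally Glivenko–Cantelli if and only if it contains no Boolean σ-independent sequence. Such a class also converges uniformly along reversed martingales. This two-sided condition does not contain Wald's, since upper semicontinuous trajectories can take arbitrary values in $\{0,1\}$ along a sequence tending to $\theta$.

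**3.** We determine the condition on trajectories that contains both. To a class $\mathcal K$ of functions on a countable set we attach a shattering index $\sigma(\mathcal K)$ and a minimax index $\rho(\mathcal K)$.

Suppose that $\mathcal H$ is degenerate and has a countable skeleton at $\theta$, as defined in Section 3. This holds at a dominated point under either separability or conditional S-regularity. Let $J(\theta)$ be the upper limit at $\theta$ of the truncated means along the skeleton. Let $\kappa(\theta)$ be the limiting value of $\sigma+\rho$ on classes that carry the trajectories with high probability. Our main result, Theorem 3.1, states that
$$J(\theta)+\tfrac12\kappa(\theta)\ \le\ \bar H(\theta)\ \le\ J(\theta)+\kappa(\theta),\tag{1.2}$$
where the left inequality requires $J(\theta)>-\infty$. The hypotheses of [11] give the special case $\kappa(\theta)=0$ and $J(\theta)=I(\theta)$.

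Theorem 3.4 shows that $\sigma=\rho=0$ is the weakest condition on a class that excludes an excess of $\bar H$ over the means. It also compares the worst excess for reversed submartingales with that for i.i.d. averages, with the best constant. Theorem 3.5 removes degeneracy for separable dominated families.

**4.** Section 2 develops the two indices. The construction by nested compact sets in Proposition 2.2 follows Section 3.2 in [5], which builds on Bourgain, Fremlin and Talagrand [2]. Here it is carried out on tuples of trajectories, with a σ-ideal in place of a measure. The separation argument in Proposition 2.3 is classical (compare Kelley [8]). Section 3 contains the consistency theorems and Section 4 the examples.

## 2. Two indices of a class of trajectories

**1.** Let $D$ be a countable set, and let $D_1\supset D_2\supset\cdots$ be non-empty subsets of $D$. They play the role of the neighbourhoods of $\theta$. For $x\in\mathbf R^D$ and $A\subset D$ put
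$$x^*(A)=\sup_{t\in A}x(t),\qquad \bar x=\lim_{r\to\infty}x^*(D_r).$$
We use the conventions $\sup\emptyset=-\infty$ and $-\infty+\infty=+\infty$. The space $\mathbf R^D$ carries the product topology, and a *class* is a Borel subset of it. A set $L\subset\mathbf R^D$ is *admissible* if it is non-empty and compact, and $\sup_{x\in L}x^*(D)<\infty$.

Let $\mathcal K$ be a class and let $\delta>0$. We say that $\mathcal K$ is *$\delta$-shattering* if there are an admissible $L\subset\mathcal K$, integers $m,r\ge1$, reals $c_1,\dots,c_m$ and points $t_j\in D_j$ $(j\ge1)$ with the following property. For every colouring $s\in\{1,\dots,m\}^{\mathbf N}$ there exist $x_1,\dots,x_m\in L$ such that
$$x_{s_j}(t_j)\ge c_{s_j}\quad\text{for all }j\ge1,\tag{2.1}$$
$$\frac1m\sum_{i=1}^m\big(x_i(t)-c_i\big)\le-\delta\quad\text{for all }t\in D_r.\tag{2.2}$$
Thus each trajectory is high on its own colour, while their average is low throughout $D_r$.

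A function $g:L\to\mathbf R$ is *attainable* if it is continuous and
$$\overline{x_1+\dots+x_n}\ \ge\ g(x_1)+\dots+g(x_n)\quad\text{for all }n\ge1\text{ and }x_1,\dots,x_n\in L.\tag{2.3}$$
We say that $\mathcal K$ has a *$\delta$-gap* if there are an admissible $L\subset\mathcal K$, an attainable $g$ on $L$ and an integer $r\ge1$ such that
$$\min_{x\in L}\Big(\frac1k\sum_{j=1}^k\big(x(t_j)\vee(-r)\big)-g(x)\Big)\le-\delta\quad\text{for all }k\ge1\text{ and }t_1,\dots,t_k\in D_r.\tag{2.4}$$
Apart from the truncation, this is a gap between the upper and lower values of the game with payoff $x(t)-g(x)$, played with finitely supported mixed strategies.

With the supremum of the empty set read here as zero, we define
$$\sigma(\mathcal K)=\sup\{\delta\mid\mathcal K\text{ is }\delta\text{-shattering}\},\qquad\rho(\mathcal K)=\sup\{\delta\mid\mathcal K\text{ has a }\delta\text{-gap}\}.$$
The class is *tame* if $\sigma(\mathcal K)=\rho(\mathcal K)=0$.

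**2.** A Borel probability $Q$ on $\mathbf R^D$ is *dominated* if $\int x^*(D)^+\,dQ<\infty$. For such $Q$, and independent $X_1,X_2,\dots$ with law $Q$, put
$$\mu_r(Q)=\sup_{t\in D_r}\int x(t)\vee(-r)\,dQ,\qquad\mu(Q)=\inf_r\mu_r(Q),\tag{2.5}$$
$$u(Q)=\inf\Big\{\max_{i\le l}\int x^*(A_i)\,dQ\ \Big|\ r,l\ge1,\ D_r\subset A_1\cup\dots\cup A_l\subset D\Big\},\tag{2.6}$$
$$\psi(Q)=\inf_{r,n}E\Big[\Big(\frac1n\sum_{i=1}^nX_i\Big)^*(D_r)\Big].\tag{2.7}$$
The number $u(Q)$ is the bound provided by one-sided bracketing.

We use the following form of the convergence theorem, obtained from the usual one by truncation from below. If $Z_n$ is a reversed submartingale with values in $[-\infty,\infty)$ and $EZ_1^+<\infty$, then
$$Z_n\to\inf_kE(Z_k\mid\mathcal S_\infty)\quad\text{a.s.}\tag{2.8}$$
A countable supremum of reversed submartingales is again one, provided its positive part is integrable. Hence, by the Hewitt–Savage law, $\psi(Q)$ is the a.s. limit of the variable in (2.7) as first $n\to\infty$ and then $r\to\infty$. The strong law and monotone convergence give
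$$\psi(Q)\le u(Q)\le\int\bar x\,dQ.\tag{2.9}$$

**Lemma 2.1**

*Let $Q$ be dominated with $u(Q)>-\infty$. Then there are an ultrafilter $\mathcal U$ on $D$ containing every $D_r$, and a $Q$-integrable real Borel function $g$, such that $\int g\,dQ\ge u(Q)$ and*
$$x^*(A)\ge g(x)\quad Q\text{-a.e., for each }A\in\mathcal U.\tag{2.10}$$

**Proof.** Call $A\subset D$ *low* if $\int x^*(A)\,dQ<u(Q)$. By (2.6), no $D_r$ is covered by finitely many low sets. So some ultrafilter $\mathcal U$ contains all the sets $D_r$ and the complements of all low sets. No member of $\mathcal U$ is low.

The functions $x\mapsto x^*(A)$, $A\in\mathcal U$, are directed downwards. Their essential infimum $g$ is therefore the a.e. limit of a decreasing sequence of them. Since $g\le x^*(D)$ a.e., monotone convergence gives $u(Q)\le\int g\,dQ<\infty$. □

**3.** The next proposition is the main step of the paper. It shows that shattering and the minimax gap are the only obstructions to one-sided bracketing.

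**Proposition 2.2**

*For every dominated $Q$, every class $\mathcal K$ and every $r\ge1$ we have*
$$u(Q)\le\mu_r(Q)+\sigma(\mathcal K)+\rho(\mathcal K)+\int_{\mathcal K^c}\big(x^*(D)^++r\big)\,dQ.\tag{2.11}$$

**Proof.** We may assume that both indices and $u(Q)$ are finite. Since $\mu_r(Q)\ge-r$, we may also assume $Q(\mathcal K)>0$. Take $\mathcal U$ and $g$ from Lemma 2.1. Fix $\delta>\sigma(\mathcal K)$, $\delta'>\rho(\mathcal K)$ and $0<\eta<Q(\mathcal K)$. By Lusin's theorem there is an admissible $L\subset\mathcal K$ on which $g$ is continuous, with $Q(\mathcal K\setminus L)<\eta$.

*Step 1.* Call $W\subset L^m$ *thin* if there is a $Q$-null set that contains at least one coordinate of every tuple in $W$. The empty set is thin, and so is every countable union of thin sets. We claim that for all $m,l\ge1$ the compact set
$$Z^{m,l}=\Big\{(x_1,\dots,x_m)\in L^m\ \Big|\ \frac1m\sum_{i=1}^m\big(x_i(t)-g(x_i)\big)\le-\delta\text{ for all }t\in D_l\Big\}$$
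is thin.

Suppose that it is not, and choose $\varepsilon>0$ with $\delta-2\varepsilon>\sigma(\mathcal K)$. For some $c_1,\dots,c_m\in\varepsilon\mathbf Z$ the compact set
$$Z=Z^{m,l}\cap\{c_i+\varepsilon\le g(x_i)\le c_i+2\varepsilon\text{ for all }i\}$$
is then not thin. If $W\subset Z$ is not thin and $i\le m$, then the set
$$T(W,i)=\{t\in D\mid W\cap\{x_i(t)\ge c_i\}\text{ is not thin}\}$$
belongs to $\mathcal U$. Indeed, otherwise its complement $A$ belongs to $\mathcal U$. By (2.10), every tuple in $W$ whose $i$-th coordinate avoids a fixed null set satisfies $x_i^*(A)\ge c_i+\varepsilon$. It therefore satisfies $x_i(t)\ge c_i$ for some $t\in A$. As $A$ is countable, $W$ is a countable union of thin sets, which is impossible.

We now choose $t_1,t_2,\dots$ recursively, so that none of the sets
$$Z_w=Z\cap\{x_{w_1}(t_1)\ge c_{w_1},\dots,x_{w_j}(t_j)\ge c_{w_j}\},\qquad w\in\{1,\dots,m\}^j,$$
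is thin. Start with $Z_\emptyset=Z$. Take $t_j$ in the intersection of $D_j$ with the finitely many sets $T(Z_w,i)$, where $w$ has length $j-1$ and $i\le m$. This intersection belongs to $\mathcal U$, so it is non-empty.

For any colouring $s$, the sets $Z_{(s_1,\dots,s_j)}$ are compact, non-empty and decreasing. A tuple in their intersection satisfies (2.1). It also satisfies (2.2) on $D_l$, with $\delta-2\varepsilon$ in place of $\delta$. This contradicts $\delta-2\varepsilon>\sigma(\mathcal K)$ and proves the claim.

*Step 2.* Remove from $L$ the countably many null sets provided by Step 1. Choose a compact subset $L'$ of the remainder with $Q(\mathcal K\setminus L')<\eta$. No tuple from $L'$ lies in any $Z^{m,l}$, so $g-\delta$ is attainable on $L'$. Since $\mathcal K$ has no $\delta'$-gap, there are $t_1,\dots,t_k\in D_r$ such that
$$\frac1k\sum_{j=1}^k\big(x(t_j)\vee(-r)\big)>g(x)-\delta-\delta'\quad\text{for all }x\in L'.$$
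Outside $L'$ the left side is at least $-r$, and $-r\ge g(x)-(x^*(D)^++r)$ a.e. Integration gives
$$\mu_r(Q)\ge u(Q)-\delta-\delta'-\int_{(L')^c}\big(x^*(D)^++r\big)\,dQ.$$
Letting $\eta\downarrow0$, $\delta\downarrow\sigma(\mathcal K)$ and $\delta'\downarrow\rho(\mathcal K)$, we obtain (2.11). □

**4.** Conversely, each obstruction can be realized by an i.i.d. model.

**Proposition 2.3**

*If $0<\delta<\max\{\sigma(\mathcal K),\rho(\mathcal K)\}$, then there are a probability $Q$ on an admissible subset of $\mathcal K$ and a real number $c$ such that*
$$\mu(Q)\le c-\delta\quad\text{and}\quad\psi(Q)\ge c.\tag{2.12}$$

**Proof.** Suppose first that $\mathcal K$ has a $\delta$-gap, with data $L,g,r$. For $t\in D_r$ define $\varphi_t\in C(L)$ by $\varphi_t(x)=x(t)\vee(-r)-g(x)+\delta$. By (2.4), no rational convex combination of these functions lies in the open cone of strictly positive functions. Hence no convex combination does. The Hahn–Banach and Riesz theorems give a probability $Q$ on $L$ with $\int\varphi_t\,dQ\le0$ for all $t\in D_r$. Thus $\mu(Q)\le c-\delta$ for $c=\int g\,dQ$. By (2.3) and (2.7) we have $\psi(Q)\ge c$.

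Suppose next that $\mathcal K$ is $\delta$-shattering, and put $c=\frac1m\sum c_i$. The set of all $(s,x_1,\dots,x_m)\in\{1,\dots,m\}^{\mathbf N}\times L^m$ satisfying (2.1) and (2.2) is compact, and it projects onto the space of colourings. So the $x_i$ can be chosen as Borel functions $x_i^s$ of $s$. Let $s_1,s_2,\dots$ and $\iota$ be independent and uniform on $\{1,\dots,m\}$, and let $Q$ be the law of $x_\iota^s$.

Let $K\ge0$ bound $x^*(D)$ on $L$. Increase $r$ in (2.2) until $K-r/m\le c-\delta$. For $t\in D_r$ we then have
$$\frac1m\sum_{i=1}^m\big(x_i^s(t)\vee(-r)\big)\le c-\delta.$$
This follows from (2.2) if no term is truncated, and from the choice of $r$ otherwise. Hence $\mu(Q)\le c-\delta$.

Take independent copies $(s^l,\iota^l)$ of $(s,\iota)$, with corresponding trajectories $X_l$. For fixed $n$, almost surely there are infinitely many $j$ such that $s_j^l=\iota^l$ for all $l\le n$. For these $j$, (2.1) gives $\sum_{l\le n}X_l(t_j)\ge\sum_{l\le n}c_{\iota^l}$. Therefore every expectation in (2.7) is at least $c$. □

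**Corollary 2.4**

*For a class $\mathcal K$ the following statements are equivalent:*

(2.13) *$\mathcal K$ is tame.*

(2.14) *$u(Q)\le\mu(Q)$ for every dominated $Q$ on $\mathcal K$.*

(2.15) *$\psi(Q)\le\mu(Q)$ for every $Q$ on an admissible subset of $\mathcal K$.*

*They hold in each of the following two cases:*

(2.16) *There are $t_j\in D_j$ such that $x(t_j)\to\bar x$ for all $x\in\mathcal K$.*

(2.17) *For every $N$, the functions $x\mapsto(x(t)\wedge N)\vee(-N)$, $t\in D$, form a Glivenko–Cantelli class for every law on $\mathcal K$.*

**Proof.** The equivalence follows from Proposition 2.2, (2.9) and Proposition 2.3. Under (2.16), Fatou's lemma gives $\mu_r(Q)\ge\int\bar x\,dQ\ge\psi(Q)$. Under (2.17), let $Q$ be carried by an admissible set $L$. Then $\psi(Q)\le\mu_N(Q)$ for every $N$ that bounds $x^*(D)$ on $L$. In both cases (2.15) follows. □

## 3. Consistency theorems

**1.** Let $\mathcal H$ be degenerate and let $\theta\in\bar\Theta_0$. We complete the σ-algebras, so that suprema over analytic sets are measurable. For a countable family $D$ of non-empty analytic subsets of $\Theta_0$, put
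$$Y_n(t)=h_n^*(t)\quad(t\in D),\qquad D_r=\{t\in D\mid t\subset G_r\}.$$
We call $D$ a *skeleton* at $\theta$ if there is $n_0$ such that:

(3.1) $EY_n^*(D)^+<\infty$ and $E(Y_n(t)\mid\mathcal S_{n+1})\ge Y_{n+1}(t)$ a.s., for all $t\in D$ and $n\ge n_0$.

(3.2) For each $r$ there is $r'$ such that $h_n^*(G_{r'})\le Y_n^*(D_r)$ a.s. for all $n\ge n_0$.

We renumber so that $n_0=1$. At a dominated point there are two basic examples.

*Point skeletons.* If $\mathcal H$ is separable, its suprema over the balls $G_r$ are a.s. suprema over a fixed countable set. The points of this set in a small ball, viewed as singletons, form a skeleton. Countably many further points of $\Theta_0$ in that ball may be added.

*The ball skeleton.* If $\mathcal H$ is conditionally S-regular relative to small balls around $\theta$, then the sets $G_r\cap\Theta_0$ with $r$ large form a skeleton. Here definition (2.6) in [11] is read with one starting index for all the balls, as in the proof of Theorem 3.3 there.

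For any skeleton, (3.2) and (2.8) give
$$\bar H(\theta)=\lim_r\lim_nY_n^*(D_r)=\inf_{r,n}EY_n^*(D_r).\tag{3.3}$$
Let $Q_n$ be the law of $Y_n$ on $\mathbf R^D$. The numbers $\mu_r(Q_n)$ are non-increasing in both $r$ and $n$. Relative to the chosen skeleton we define
$$J_n(\theta)=\mu(Q_n),\qquad J(\theta)=\inf_nJ_n(\theta),\tag{3.4}$$
$$\kappa(\theta)=\sup_{\varepsilon>0}\ \liminf_{n\to\infty}\ \inf\{\sigma(\mathcal K)+\rho(\mathcal K)\mid P(Y_n\notin\mathcal K)<\varepsilon\}.\tag{3.5}$$
For a point skeleton, $J$ depends only on the one-dimensional distributions of $\mathcal H$.

**Theorem 3.1 (Consistency without semicontinuity)**

*Let $\mathcal H$ be degenerate, with a skeleton at $\theta\in\bar\Theta_0$. Then:*

(3.6) *$J(\theta)\le\bar H(\theta)\le J_n(\theta)+\sigma(\mathcal K)+\rho(\mathcal K)$, for any $n$ and any class $\mathcal K$ with $Y_n\in\mathcal K$ a.s.*

(3.7) *$\bar H(\theta)\le J(\theta)+\kappa(\theta)$.*

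(3.8) *$\bar H(\theta)\ge J(\theta)+\frac12\kappa(\theta)$, provided that $J(\theta)>-\infty$.*

*Let moreover $\beta>-\infty$ and $\Gamma\subset\Theta$, and let a skeleton be given at every point of $\Gamma'=(\Gamma\cap\bar\Theta_0)\setminus M$. Then:*

(3.9) *If $J+\kappa<\beta$ on $\Gamma'$, then $\mathcal H$ is S-consistent on $\Gamma$.*

(3.10) *If $\kappa=0$ on $\Gamma'$, then $\mathcal H$ is S-consistent on $\Gamma$ if and only if $J<\beta$ on $\Gamma'$.*

**Proof.** (3.6): For $N\ge r$ we have $\mu_N(Q_n)\le E(Y_n^*(D_r)\vee(-N))$. Letting $N\to\infty$ and using (3.3), we get $J(\theta)\le\bar H(\theta)$. If $A_1,\dots,A_l$ cover $D_r$, then (2.8) gives
$$\lim_kY_k^*(D_r)\le\max_i\lim_kY_k^*(A_i)\le\max_iEY_n^*(A_i).$$
Thus $\bar H(\theta)\le u(Q_n)$ for every $n$, and Proposition 2.2 applies.

(3.7): Assume $\kappa(\theta)<\infty$, and fix $r$, $k$ and $\eta>0$. The variables $Y_n^*(D)^+$ are bounded by $E(Y_1^*(D)^+\mid\mathcal S_n)$, so they are uniformly integrable. Hence there is $\varepsilon>0$ such that, for every $n$, the integral in (2.11) with $Q=Q_n$ is below $\eta$ whenever $P(Y_n\notin\mathcal K)<\varepsilon$. By (3.5) we can find $n\ge k$ and such a class with $\sigma(\mathcal K)+\rho(\mathcal K)\le\kappa(\theta)+\eta$. Therefore
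$$\bar H(\theta)\le u(Q_n)\le\mu_r(Q_k)+\kappa(\theta)+2\eta.$$
Now take the infimum over $r$, $k$ and $\eta$.

(3.8): Write $J=J(\theta)$ and $\bar H=\bar H(\theta)$. Both are finite. Choose $t_j\in D_j$ with $E(Y_j(t_j)\vee(-j))\ge J-1/j$. For $j\ge n$ the variable $Y_n(t_j)\vee(-j)$ has mean at least $J-1/j$ and is bounded above by $Y_n^*(D)^+$. For fixed $n$ these variables are thus bounded in $L^1$.

By Komlós' theorem [9], every $L^1$-bounded sequence has a subsequence all of whose further subsequences converge a.s. in the Cesàro sense to one integrable limit. A diagonal argument gives $j_1<j_2<\cdots$ such that, with
$$a_k(x)=\frac1k\sum_{l=1}^k\big(x(t_{j_l})\vee(-j_l)\big),$$
the limit $W_n=\lim_ka_k(Y_n)$ exists a.s. for every $n$. Since $a_k(Y_n)\le Y_n^*(D)^+$, Fatou's lemma and its conditional form give $EW_n\ge J$ and $E(W_n\mid\mathcal S_{n+1})\ge W_{n+1}$. By (2.8), $W_n$ converges a.s. to a constant which is at least $J$.

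For $\eta>0$ define the class
$$\mathcal K=\{x\mid\bar x\le\bar H+\eta,\ \liminf_ka_k(x)\ge J-\eta\}.$$
The convergence of $W_n$ and (3.3) show that $P(Y_n\in\mathcal K)\to1$.

Let $Q$ be any dominated law on $\mathcal K$. By (2.9) we have $\psi(Q)\le\bar H+\eta$. For each $r$ we have $j_l\ge r$ for all but finitely many $l$, so Fatou's lemma gives
$$\mu_r(Q)\ge\int\liminf_k\frac1k\sum_{l=1}^k\big(x(t_{j_l})\vee(-r)\big)\,dQ\ge J-\eta.$$
By Proposition 2.3, both indices of $\mathcal K$ are at most $\bar H-J+2\eta$. Hence $\kappa(\theta)\le2(\bar H-J)+4\eta$, and (3.8) follows.

(3.9)–(3.10): These follow from (1.1), (3.6) and (3.7), since $\bar H=-\infty$ outside $\bar\Theta_0$. □

**2.** The first corollary recovers Theorem 3.3 in [11]. It also gives a necessary and sufficient condition for the identity on which that theorem rests.

**Corollary 3.2**

*Let $\mathcal H$ be degenerate.*

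(3.11) *Suppose that $\theta\in\bar\Theta_0$ has the ball skeleton, and that $h_n$ is a.s. upper semicontinuous at $\theta$ for all large $n$. Then $\kappa(\theta)=0$ and $J(\theta)=\bar H(\theta)=I(\theta)$.*

(3.12) *Suppose that $I(\theta)>-\infty$, and that a skeleton at $\theta$ contains $\{\theta\}$. Then $\bar H(\theta)=I(\theta)$ if and only if $J(\theta)=I(\theta)$ and $\kappa(\theta)=0$.*

**Proof.** (3.11): The trajectories $Y_n$ decrease along the balls. By (2.16) the class of all such functions is tame, so $\kappa(\theta)=0$ and $J(\theta)=\bar H(\theta)$. By (3.3), monotone convergence and semicontinuity, $\bar H(\theta)=\inf_nEh_n(\theta)=I(\theta)$.

(3.12): Here $I(\theta)\le J(\theta)\le\bar H(\theta)$, so the claim follows from (3.7) and (3.8). □

For martingales it is enough to inspect $h_1$. For a U-process this means inspecting its kernel.

**Corollary 3.3**

*Let $\mathcal H$ be a degenerate family of reversed martingales with a point skeleton $D$ at $\theta$. Suppose that $E\sup_{t\in D}|h_1(t)|<\infty$, and that the restriction of $h_1$ to $D$ lies a.s. in a tame class. Then $\bar H(\theta)=\bar I(\theta)$, where $\bar I$ is the upper semicontinuous envelope of $I$.*

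**Proof.** The integrable envelope allows us to drop the truncation in (2.5), so $J_1(\theta)\le\bar I(\theta)$. Now (3.6) gives $\bar H(\theta)\le\bar I(\theta)$. The reverse inequality holds because $h_n(\xi)\to I(\xi)$ a.s. for each $\xi$. □

**3.** We next show that tameness cannot be relaxed. Let $\Theta_0=D$ be countable, let $\theta\in\bar\Theta_0$, and put $D_r=D\cap G_r$. For a class $\mathcal K$, let $\Delta(\mathcal K)$ be the least $\Delta\in[0,\infty]$ such that
$$\bar H(\theta)\le J_1(\theta)+\Delta$$
for every degenerate family with $Eh_1^*(D)^+<\infty$ and $h_1\in\mathcal K$ a.s. Let $\Delta_0(\mathcal K)$ be the corresponding constant when only averages of i.i.d. trajectories are allowed.

**Theorem 3.4**

*For every class $\mathcal K$ we have*
$$\max\{\sigma(\mathcal K),\rho(\mathcal K)\}\le\Delta_0(\mathcal K)\le\Delta(\mathcal K)\le\sigma(\mathcal K)+\rho(\mathcal K).\tag{3.13}$$
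*In particular, $\Delta(\mathcal K)=0$ if and only if $\mathcal K$ is tame. Moreover $\Delta\le2\Delta_0$, and the constant $2$ cannot be lowered.*

*If $\mathcal K$ is not tame, then there are $r\ge1$, $\gamma\in\mathbf R$ and a dominated i.i.d. model with summands in $\mathcal K$ having the following property. Restrict the model to $D_r$, and adjoin one isolated parameter at which $h_n\equiv\gamma$. Then $\sup_{D_r}I<\gamma$, but the resulting family is not S-consistent on $\{\theta\}$.*

**Proof.** For i.i.d. averages with summands of law $Q$ we have $\bar H(\theta)=\psi(Q)$ and $J_1(\theta)=\mu(Q)$. Thus (3.13) follows from Proposition 2.3 and (3.6). The constant $2$ is attained in Example 4.2 below.

If $\mathcal K$ is not tame, Proposition 2.3 gives $Q$, $r$ and $\gamma$ with $\mu_r(Q)<\gamma<\psi(Q)$. In the enlarged family the new parameter is the only point of $M$, while $\bar H(\theta)>\gamma=\beta$. Apply (1.1). □

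**4.** Since the indices do not depend on a law, they apply to all conditional laws at once. This allows us to remove degeneracy. The two-sided analogue is part 7 of Corollary 1.4 in [5].

Let $\mathcal H$ be separable and let $\mathcal G$ be a countable base of $\Theta$. Choose a countable $D\subset\Theta_0$ such that $h_n^*(G)=h_n^*(G\cap D)$ a.s. for all $G\in\mathcal G$ and all $n$. Let $Q_n^\omega$ be a regular conditional law of $h_n|_D$ given $\mathcal S_\infty$. A subscript $\theta$ will indicate that $D_r$ consists of the points of $D$ at distance less than $1/r$ from $\theta$. Put $J(\omega,\theta)=\inf_n\mu_\theta(Q_n^\omega)$. The upper information function is now random, and we write it as $\bar H(\omega,\theta)$.

**Theorem 3.5**

*Let $\mathcal H$ be separable, but not necessarily degenerate. Suppose that $Eh_1^*(D)^+<\infty$, and that every $h_n|_D$ lies a.s. in a class $\mathcal K$. Then, outside one null set, for all $\theta\in\bar\Theta_0$ we have*
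$$J(\omega,\theta)\le\bar H(\omega,\theta)\le J(\omega,\theta)+\sigma_\theta(\mathcal K)+\rho_\theta(\mathcal K).\tag{3.14}$$
*If $\mathcal K$ is tame at every $\theta\in\bar\Theta_0$ and $h_n^*(\Theta_0)-h_n(\hat\theta_n)\to0$ a.s., then almost surely every accumulation point of $\hat\theta_n$ maximizes $J(\omega,\cdot)$ on $\bar\Theta_0$.*

**Proof.** By (2.8), almost surely $\lim_nh_n^*(G)=\inf_n\int x^*(G\cap D)\,dQ_n^\omega$ for all $G\in\mathcal G$. The left inequality follows as in (3.6).

For the right inequality fix $G\in\mathcal G$ meeting $D$, integers $k,l\ge1$ and a rational $q$. For $\pi\in\{1,\dots,l\}^{G\cap D}$ put
$$\Phi(\omega,\pi)=\max_{i\le l}\int x^*(\pi^{-1}(i))\,dQ_k^\omega.$$
This function is $\mathcal S_\infty\times\mathcal B$-measurable. The measurable selection theorem gives an $\mathcal S_\infty$-measurable $\pi_\omega$ with $\Phi(\omega,\pi_\omega)<q$ a.s. on the event $\{\inf_\pi\Phi(\cdot,\pi)<q\}$.

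The events $\{\pi_\omega(t)=i\}$ belong to every $\mathcal S_n$, so $h_n^*(\pi_\omega^{-1}(i))$ is a reversed submartingale. By (2.8) its limit is at most $\int x^*(\pi_\omega^{-1}(i))\,dQ_k^\omega$. Hence $\lim_nh_n^*(G)<q$ a.s. on $\{\inf_\pi\Phi(\cdot,\pi)<q\}$.

Discard the null sets for all $G,k,l,q$. A finite cover of $D_r$ induces a finite partition of $G\cap D$ whenever $\theta\in G\subset G_r$. Thus $\bar H(\omega,\theta)\le u_\theta(Q_k^\omega)$ for all $\theta$ and $k$. Almost surely each $Q_k^\omega$ is dominated and carried by $\mathcal K$, so Proposition 2.2 gives (3.14).

Finally, an accumulation point $\theta$ of $\hat\theta_n$ satisfies $\bar H(\omega,\theta)\ge\lim_nh_n^*(\Theta_0)\ge\sup_\xi\bar H(\omega,\xi)$. In the tame case $\bar H=J$, and the last assertion follows. □

## 4. Examples of application and concluding remarks

**1.** Conditions (2.16) and (2.17) cover the hypotheses of Wald and of van Handel. Our first example is a tame class that satisfies neither hypothesis.

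**Example 4.1 (Quasi-concave trajectories)**

Let $D\subset\mathbf R^d$ be countable and closed under midpoints, let $\theta\in\bar D$, and put $D_r=D\cap G_r$ for Euclidean balls $G_r$. If $\Theta_0$ is convex, a point skeleton can always be enlarged to such a set. Let $\mathcal K$ consist of all $x$ such that $x(t)\ge\min_ix(t_i)$ whenever $t,t_1,\dots,t_l\in D$ and $t$ lies in the convex hull of the $t_i$. We show that *$\mathcal K$ is tame*.

Let $Q$ be a dominated law on $\mathcal K$ with $u(Q)>-\infty$, and take $\mathcal U$ and $g$ from Lemma 2.1. Put $w_1(t)=t-\theta$. As long as $\{w_i\ne0\}\in\mathcal U$, define
$$v_i=\lim_{\mathcal U}w_i/|w_i|,\qquad\lambda_i=\langle w_i,v_i\rangle,\qquad w_{i+1}=w_i-\lambda_iv_i.$$
The $v_i$ are orthonormal, so the process stops after $k\le d$ steps. Identify $F=\theta+\operatorname{span}(v_1,\dots,v_k)$ with $\mathbf R^k$ through the coordinates $\lambda_i$, and put $\lambda_0=1$. Along $\mathcal U$ we have $w_1\to0$, $\lambda_i/|w_i|\to1$ and $|w_{i+1}|/|w_i|\to0$. Hence $V_j\cap D\in\mathcal U$ for all $j$, where
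$$V_j=\{\lambda\in F\mid0<\lambda_i<\lambda_{i-1}/j\text{ for }1\le i\le k\}.$$
We need the following geometric fact.

(4.1) If a convex set $B\subset\mathbf R^k$ meets every $V_j$, then $(\varepsilon_1,\varepsilon_1\varepsilon_2,\dots,\varepsilon_1\cdots\varepsilon_k)$ is interior to $B$ when first $\varepsilon_k>0$, then $\varepsilon_{k-1}>0$, and finally $\varepsilon_1>0$ are taken sufficiently small.

This is trivial for $k=0$. For the induction step, note that the map $\lambda\mapsto(\lambda_2/\lambda_1,\dots,\lambda_k/\lambda_1)$ sends $B\cap\{\lambda_1>0\}$ onto a convex set satisfying the same hypothesis in $\mathbf R^{k-1}$. So $y=(\varepsilon_2,\dots,\varepsilon_2\cdots\varepsilon_k)$ is interior to a simplex whose vertices are images of points $z_1,\dots,z_k\in B$. These points are linearly independent, and $(1,y)$ is a combination of them with positive coefficients. For small $\varepsilon_1$, the point $\varepsilon_1(1,y)$ is therefore interior to the convex hull of $0,z_1,\dots,z_k$. Since $0\in\bar B$, and $B$ and $\bar B$ have the same interior, (4.1) follows.

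Fix $r$ and $\eta\in(0,1)$. Let $B(x)$ be the convex hull of $\{t\in D_r\cap F\mid x(t)>g(x)-\eta\}$. By (2.10), it meets every $V_j$ for almost all $x$. By (4.1) and $k$ applications of Fatou's lemma, some point $z$ is interior to $B(x)$, relative to $F$, with probability greater than $1-\eta$.

The set $D_r\cap F$ is closed under midpoints, so it is dense in its convex hull, and $z$ is a limit of its points. Hence some $t\in D_r$ belongs to $B(x)$ with probability greater than $1-\eta$. On that event $x(t)>g(x)-\eta$ by quasi-concavity. Letting $\eta\downarrow0$, we get $\mu_r(Q)\ge\int g\,dQ\ge u(Q)$. Thus (2.14) holds, and $\mathcal K$ is tame.

For $D=\mathbf Q^d$, the equality $\sigma(\mathcal K)=0$ can also be read off from Tverberg's theorem [15]. That theorem colours sufficiently many points so that the convex hulls of all $m$ colours share a point. The common point can be taken rational, and there (2.1) contradicts (2.2).

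For $D=\mathbf Q^2$ the class contains the indicators of open convex sets, which are not upper semicontinuous. It also realizes every pattern of zeros and ones along a sequence of rational points on a parabola, so it is not universally Glivenko–Cantelli. Note that Corollary 3.3 requires quasi-concavity of $h_1$ only. The averages $h_n$ will usually not have this property.

**2.** The next two examples show that both indices are needed. The use of clopen sets as parameters is modelled on Solecki [13].

**Example 4.2 (The constant 2)**

Let $\Omega=\{0,1\}^{\mathbf N}$ carry the product measure $\lambda$ with $\lambda(\omega_k=1)=1/(k+1)$. Let $D$ consist of the integers $k\ge1$ and the non-empty clopen sets $A\subset\Omega$. Put
$$D_r=\{k\mid k\ge r\}\cup\{A\mid\lambda(A)\le1/r\}.$$
Placing $D_r\setminus D_{r+1}$ injectively in the interval $(1/(r+1),1/r)$ realizes this system at $\theta=0$. Let $\mathcal K=\{x_\omega\mid\omega\in\Omega\}$, where $x_\omega(k)=2\omega_k$ and $x_\omega(A)=1_A(\omega)$. We identify $\mathcal K$ with $\Omega$.

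Let $\mathcal S_n$ be generated by $\omega_n,\omega_{n+1},\dots$, and put $h_n(t)=E_\lambda(x_\omega(t)\mid\mathcal S_n)$. Then $J_1(\theta)=0$. Since $\omega_k=1$ infinitely often a.s., we have $\bar H(\theta)=2$. Thus $\Delta(\mathcal K)\ge2$.

Now let $Q$ be any law on $\Omega$. Let $N$ be a $\lambda$-null set carrying its singular part, and put $\alpha=Q(N)$. Every compact subset of $N$ lies in clopen sets of arbitrarily small $\lambda$-measure, so $\mu(Q)\ge\alpha$.

Because $\sum(k+1)^{-2}<\infty$, two independent observations that both fall outside $N$ have a.s. only finitely many ones in common. If $N_n$ of the first $n$ observations fall in $N$, it follows that
$$\tfrac1n\,\overline{X_1+\dots+X_n}\le\max\{1,\,2(1+N_n)/n\}\quad\text{a.s.}$$
Hence $\psi(Q)\le\max\{1,2\alpha\}\le1+\mu(Q)$, so $\Delta_0(\mathcal K)\le1$. By (3.13) we conclude that $\sigma=\rho=\Delta_0=1$ and $\Delta=2$. In particular, the upper bound in (3.6) is attained with both indices positive.

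**Example 4.3 (Either index can vanish alone)**

(a) In Example 4.2 keep only the clopen parameters. Since $\lambda$ has no atoms, every finite subset of $\Omega$ lies in a member of each $D_r$. Condition (2.1) forces $c_i\le1$ for all $i$, so (2.2) cannot hold, and $\sigma=0$. On the other hand $\mu(\lambda)=0$ and $\psi(\lambda)=1$. Hence $\rho\ge1$ by (2.9) and (2.11).

(b) Let $\omega'$ be obtained from $\omega$ by changing every coordinate. Let $D=D_r$ consist of the clopen sets containing no pair $\{\omega,\omega'\}$, and put $x_\omega(A)=1_A(\omega)$. For fair coin tossing we have $\mu=1/2$ and $\psi=1$, so this class is not tame. We show that $\rho=0$, which forces $\sigma>0$.

Let $g$ be attainable on $L$, and extend $g^+$ by zero. By (2.3), $g^+(\omega)+g^+(\omega')\le1$. Given a law $Q$ on $L$, let $Q'$ be its image under $\omega\mapsto\omega'$, and put $\nu=Q+Q'$ and $q=dQ/d\nu$. Let the Borel set $B$ contain from each pair the point with the larger value of $q$, with ties decided by the first coordinate. Then
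$$\int g\,dQ\le\int_B\big(g^+(\omega)q(\omega)+g^+(\omega')q(\omega')\big)\,d\nu\le Q(B).$$
Every compact subset of $B$ lies in a member of $D$, so $Q(B)\le\mu(Q)$. By the first part of the proof of Proposition 2.3, the class has no $\delta$-gap for any $\delta>0$.

**3.** We close with two limitations. First, when $\kappa(\theta)>0$, inequality (1.2) determines the excess $\bar H(\theta)-J(\theta)$ only up to a factor of two.

Second, condition (3.2) cannot be dropped, even for conditionally S-regular families. The following is a variant of the orbit example in [1]. Take $\Omega=\Theta_0=\{0,1\}^{\mathbf N}$ with fair coin tossing, and $\mathcal S_n$ as in Example 4.2. Let $h_n(\omega,\xi)=1$ if $\omega$ and $\xi$ differ in finitely many places, and $h_n(\omega,\xi)=0$ otherwise. On any countable set of parameters the coordinate functions are indicators of equal or disjoint events, so the trajectories are tame by (2.17). All means vanish, and yet $\bar H\equiv1$.
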